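# BARTER: Collaborative Active Learning that is Stable, Fair and Optimal at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In *collaborative active learning* (CAL), researchers who can run different experiments and want different predictions plan their data collection together. Xu et al. (2023) maximise a weighted sum of the researchers' information gains. They leave open how to guarantee individual rationality and fairness without losing learning performance. We show that the right weights give all three, and that these weights can be found.

Call the weights *balanced* if every researcher supplies as much value as it receives. Balance determines each researcher's information gain uniquely, and no coalition can do better by leaving. For every Gaussian process on finite supports, an $\varepsilon$-balanced design is computable in time polynomial in the input size and $\log(1/\varepsilon)$, with no submodularity assumption. Under a covering condition, a myopic token rule with no step size or horizon converges to the balanced gains. These results hold for all of Kiefer's criteria $\Phi_p$ from information gain ($p=0$) to average variance ($p=1$). This range is sharp: for every rational $p>1$, finding an approximately stable design is PPAD-hard.

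## 1 INTRODUCTION

A laboratory can rarely run every experiment that bears on its own question. One chemist can synthesise compounds that another needs tested, and one observatory sees the part of an orbit that another misses. Xu et al. (2023) model such situations as *collaborative active learning* (CAL). Each agent has a *support* (the experiments it can run) and a *target* (what it wants to predict). The agents pool their data and choose experiments to maximise $\sum_i \mathrm{IG}_i/\beta_i$. Here $\mathrm{IG}_i$ is the *information gain* (IG) on the target of agent $i$, and the *sharing coefficients* $\beta_i$ are set by hand.

Xu et al. ask for near-optimal learning, fairness, and *individual rationality* (IR), which means that nobody would do better alone. Their near-optimality bound assumes conditional independence. Their IR result assumes that the acquired data happen to cover each target. They observe that varying the $\beta_i$ improves fairness at a cost in performance, and they pose attaining both as an open problem.

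We start by asking *what the sharing coefficients should be*. The acquisition function assigns a value to each experiment and says how much of that value goes to each agent. We require every agent to supply exactly the value it receives. This is Lindahl's equilibrium condition for public goods. It makes the weighted sum of gains exactly optimal, and it extends IR from single agents to all coalitions.

The harder question is *whether such coefficients can be computed*. Stable outcomes usually come from fixed-point theorems. For data exchange with general concave payoffs and convex costs, finding one is PPAD-hard (Song et al., 2025). The known convex programs for Lindahl equilibria need endowments in a common currency, whereas in CAL the exchange rates between laboratories are unknown. We show that Gaussian information has extra structure: the agents' surpluses form a monotone operator in the square roots of their weights.

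Finally, we ask *whether the coefficients can be learned while the data are collected*. We let each agent's weight be a balance of tokens, which it spends as it learns and earns as its experiments teach others.

We make the following contributions:

- We prove that balance implies IR, coalition stability and optimality (Sec. 3.1), and that it determines every agent's gain uniquely (Sec. 3.2).
- We give an algorithm for $\varepsilon$-balanced designs that is polynomial in the input size and $\log(1/\varepsilon)$, for any kernel, supports, targets and number of agents (Sec. 3.3).
- We introduce BARTER, a myopic rule with dynamic sharing coefficients, and prove that it converges to the balanced gains (Sec. 3.4).
- We show that average variance is the exact boundary of tractability among Kiefer's criteria (Sec. 4).

## 2 PRELIMINARIES

**Gaussian process (GP) and designs.** Let $N=\{1,\dots,n\}$. Agent $j$ operates lab $j$, which has a finite nonempty support $\mathcal S_j$ and a budget $m_j>0$. Experiments are labelled by their lab, so $\mathcal S=\bigcup_j\mathcal S_j$ is a disjoint union. Agent $i$ has a finite nonempty target $\mathcal T_i$ with nonsingular prior covariance.

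On these finitely many points, a centred GP can be written as $f(x)=\phi_x^\top\xi$ with $\xi\sim\mathcal N(0,I_d)$, where $d$ is the rank of the kernel matrix. Observations have independent Gaussian noise of variance $\lambda$. Put $E_x=\phi_x\phi_x^\top/\lambda$.

A *design* is a vector $w\in\mathbb R_{\ge0}^{\mathcal S}$ with $w(\mathcal S_j):=\sum_{x\in\mathcal S_j}w_x\le m_j$ for all $j$. The entry $w_x$ is the number of repetitions of $x$. As usual in optimal design it may be fractional, and we say explicitly when a design is integral. The posterior precision of $\xi$ is
$$A(w)=I+\sum_x w_xE_x .$$
Thus $I\preceq A(w)\preceq\Lambda I$, where $\Lambda=1+\sum_jm_j\max_{x\in\mathcal S_j}\operatorname{tr}E_x$.

**Losses.** For a $k\times k$ covariance $\Sigma$, the criteria of Kiefer (1974) are $\Phi_p(\Sigma)=(\operatorname{tr}\Sigma^p/k)^{1/p}$ for $p>0$ and $\Phi_0(\Sigma)=(\det\Sigma)^{1/k}$. Let $T_i$ be the matrix with columns $\phi_x$, $x\in\mathcal T_i$. The *$\Phi_p$-loss* of agent $i$ is
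$$V_i(A)=\Phi_p(T_i^\top A^{-1}T_i)\,/\,\Phi_p(T_i^\top T_i).$$
We write $V_i(w)=V_i(A(w))$. The case $p=1$ is the normalised average posterior variance. The case $p=0$ is the setting of Xu et al., because then $\mathrm{IG}_i=-\frac{|\mathcal T_i|}{2}\log V_i$.

**Definition 1 (Regular loss).** A positive, differentiable, nonincreasing function $V$ on positive definite matrices is *regular* if $V(I)=1$, $V(cA)=V(A)/c$ for $c>0$, and $V$ is both convex in the precision $A$ and concave in the covariance $A^{-1}$.

The $\Phi_p$-loss is regular for $0\le p\le1$ (Lemma 2 in Appendix A). In Sec. 3 all losses are regular, and they may differ between agents. Note that $1/\Lambda\le V_i(w)\le1$.

**Shares and stability.** Agent $i$ holds a share $\theta_{ij}\ge0$ of lab $j$, with $\sum_i\theta_{ij}=1$. A design $v$ is *available* to a coalition $C\subseteq N$ if $v(\mathcal S_j)\le m_j\sum_{i\in C}\theta_{ij}$ for all $j$. The main case is *private ownership*, $\theta=I$. Equal shares $\theta_{ij}=1/n$ give an egalitarian variant, in which every group is entitled to its proportional part of every lab.

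**Definition 2 ($\varepsilon$-core).** A design $w$ is in the *$\varepsilon$-core* if, for every nonempty $C$ and every $v$ available to $C$, some $i\in C$ has $V_i(v)\ge(1-\varepsilon)V_i(w)$.

Under private ownership, $C=\{i\}$ gives IR against the best design that $i$ could run alone. The coalition $C=N$ gives weak Pareto optimality. For IG, the slack is $\frac{|\mathcal T_i|}{2}\log\frac1{1-\varepsilon}$ nats.

## 3 BALANCED COLLABORATIVE ACTIVE LEARNING

All proofs are in Appendix A.

**Accounting for the acquisition function.** A *state* $(a,w)$ consists of a vector $a\in\mathbb R_{>0}^n$ and a design $w$. Agent $i$ has weight $a_i^2$ in the joint objective $J_a=\sum_ia_i^2V_i$. Let $P_i=-\nabla V_i(A(w))\succeq0$, and define
$$g_{ix}=\operatorname{tr}(P_iE_x)=-\frac{\partial V_i}{\partial w_x},\qquad q_x=\sum_ia_i^2g_{ix},\qquad \bar q_j=\max_{x\in\mathcal S_j}q_x .$$
So $g_{ix}$ is the marginal value of experiment $x$ to agent $i$, and $q_x$ is its acquisition score. The *surplus* of agent $i$ is
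$$s_i=\sum_j\theta_{ij}m_j\bar q_j\;-\;a_i^2\sum_xw_xg_{ix}.\tag{1}$$
The first term is the value of the lab time that $i$ owns. The second is the value that $i$ receives from all the data.

**Definition 3 (Balance).** A state is *$\varepsilon$-balanced* if $s_i\le\varepsilon a_i^2V_i(w)$ for all $i$. It is *balanced* if this holds with $\varepsilon=0$.

### 3.1 Individual Rationality and Optimality

**Proposition 1.** If $(a,w)$ is $\varepsilon$-balanced, then $w$ is in the $\varepsilon$-core. If it is balanced, then every $s_i=0$ and $w$ minimises $J_a$. If moreover all agents use IG, then $w$ maximises $\sum_i\mathrm{IG}_i/\beta_i$ over all designs, where $1/\beta_i=a_i^2V_i(w)/|\mathcal T_i|$.

This is the classical argument that Lindahl equilibria lie in the core (Foley, 1970). Under private ownership, $s_i=0$ says that the experiments agent $i$ runs are worth exactly what it receives. We take this reciprocity as our notion of fairness.

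Xu et al. instead seek similar gains for all agents. Equal gains cannot be guaranteed together with IR, since one agent's target may be independent of every experiment.

### 3.2 Fairness Singles Out One Outcome

Marginal values at different designs are matrices that need not commute. The following lemma compares their square roots. It uses both the convexity and the concavity in Definition 1.

**Lemma 1.** Let $V$ be regular and $A,A'\succ0$. Put $R=(-\nabla V(A))^{1/2}$ and $R'=(-\nabla V(A'))^{1/2}$. Then some orthogonal matrix $O$ satisfies $\operatorname{tr}(RAR'O)\ge V(A')$.

For a state, put $F_i=s_i/a_i$ and $r_i=(V_i+s_i/a_i^2)^{1/2}$. The radicand is nonnegative by Eq. (4) in Appendix A.

**Theorem 1 (Monotonicity).** Any two states $(a,w)$ and $(a',w')$ satisfy
$$\langle F,a'\rangle+\langle F',a\rangle\;\ge\;\frac1{2\Lambda}\sum_ia_ia_i'\,\max\Big\{|r_i-r_i'|,\ \big|\sqrt{V_i}-\sqrt{V_i'}\big|\Big\}^2 .\tag{2}$$

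If each design is optimal for its own weights, then $\langle F,a\rangle=\langle F',a'\rangle=0$. In that case Eq. (2) gives $\langle F-F',a-a'\rangle\le0$, so $-F$ is a monotone operator.

Call an instance *connected* if the following holds at every design: each nonempty $C\subsetneq N$ has a member $i$ with $g_{ix}>0$ for some experiment $x$ of a lab that is not wholly owned by $C$.

**Corollary 1.** All balanced states have the same loss vector $(V_1,\dots,V_n)$. Every connected instance has a balanced state.

### 3.3 Balanced Designs in Polynomial Time

**Theorem 2.** Suppose that agent $i$ uses the $\Phi_{p_i}$-loss with $p_i\in[0,1]$. Let the kernel matrix, $\lambda$, the budgets, the shares and the $p_i$ be rational. For any rational $\varepsilon\in(0,1)$, a deterministic algorithm finds an $\varepsilon$-balanced state, and hence a design in the $\varepsilon$-core, in time polynomial in the input size and $\log(1/\varepsilon)$.

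Connectedness is not needed. The algorithm optimises the design for trial weights and computes the surpluses. If the state is not $\varepsilon$-balanced, Theorem 1 turns the surpluses into a cutting plane in the space of weights.

**Integral designs.** If $A(\hat w)\succeq(1-\varepsilon')A(w)$ and $w$ is in the $\varepsilon$-core, then the design $\hat w$ is in the $(\varepsilon+\varepsilon')$-core. When every $m_j\ge|\mathcal S_j|/\varepsilon'$, one can take $\hat w_x=\lceil(1-\varepsilon')w_x\rceil$. For large supports of low rank, the spectral rounding of Allen-Zhu et al. (2017) can be applied to each lab instead.

### 3.4 Learning the Coefficients While Acquiring Data

We return to the protocol of Xu et al., in which every agent runs one experiment per round.

**BARTER.** Each agent starts with $\omega_i=1/n$ tokens. Each round has three steps, with $g_{ix}$ and $V_i$ evaluated at the data collected before the round.

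1. *Acquire.* Each lab $j$ runs an experiment $x_j\in\arg\max_{x\in\mathcal S_j}\sum_i\omega_i\,g_{ix}/V_i$. Let $V_i^+$ be the losses afterwards.
2. *Pay.* Agent $i$ keeps the fraction $(V_i^+/V_i)^{1/2}$ of its tokens. It pays the rest to the labs $j$ in proportion to $g_{ix_j}$.
3. *Earn.* Agent $i$ receives the fraction $\theta_{ij}$ of the payments to lab $j$.

If $g_{ix_j}=0$ for all $j$, convexity gives $V_i^+=V_i$, so agent $i$ pays nothing. Tokens stay positive and sum to one.

For IG, the rule has a simple form. We have
$$\frac{g_{ix}}{V_i}=\frac{\operatorname{Var}[f(x)\mid\text{data}]-\operatorname{Var}[f(x)\mid\text{data},f(\mathcal T_i)]}{\lambda\,|\mathcal T_i|}.$$
Step 1 is the linearisation of the acquisition function of Xu et al., with $1/\beta_i\propto\omega_i/|\mathcal T_i|$. It scores $\sum_j|\mathcal S_j|$ candidates, where theirs scores $\prod_j|\mathcal S_j|$. In Step 2, an agent that learns $\Delta$ nats per target point keeps the fraction $e^{-\Delta}$ of its tokens.

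Say that *covering* holds if $M_i:=\sum_j\theta_{ij}\sum_{x\in\mathcal S_j}E_x\succ0$ for every $i$.

**Theorem 3.** Assume covering. For the budgets $m_1=\dots=m_n=t$ a balanced state exists; let $V_i^{[t]}$ be its losses. Let $w_t$ be the integral design collected by BARTER in $t$ rounds, with ties broken arbitrarily. Then
$$\lim_{t\to\infty}V_i(w_t)\big/V_i^{[t]}=1\qquad\text{for every }i .$$
In particular, $w_t$ is in the $o(1)$-core for these budgets. An agent that uses IG has a gain that tends to infinity and differs from its balanced gain by $o(1)$.

Under private ownership, covering says that each lab could identify the model alone, however inefficiently. Suppose instead that the labs can do so only jointly, for example because each target point lies in somebody's support. Then covering holds for $\theta_{ij}=(1-\varepsilon)\mathbf 1[i=j]+\varepsilon/n$, which is an arbitrarily small tax on earnings. Since $V_i((1-\varepsilon)v)\le V_i(v)/(1-\varepsilon)$, BARTER then reaches the $(\varepsilon+o(1))$-core for private ownership.

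Theorem 3 does not follow from monotonicity alone. Past experiments cannot be undone, and the weights move as fast as the design does. The proof uses a potential that couples each agent's tokens to what it has already learned.

## 4 HARDNESS BEYOND AVERAGE VARIANCE

For $p>1$, the $\Phi_p$-loss is still convex in the precision, and the core is still nonempty (Appendix A.4). Concavity in the covariance fails, and tractability fails with it.

**Theorem 4.** Fix a rational $p>1$ and let all $n$ agents use the $\Phi_p$-loss. Finding a design in the $(1/n)$-core is PPAD-hard. This holds under private ownership, with unit noise and polynomially bounded integer budgets.

The theorem concerns every stable design, whether or not it is balanced. Together with Theorem 2, it shows that stable CAL under Kiefer's criteria is solvable in polynomial time exactly when $p\le1$, unless all PPAD problems are.

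## 5 RELATED WORK

**Collaborative and active learning.** The model and its goals are due to Xu et al. (2023); our proofs do not use their results. Huang et al. (2023) study strategic contributions to a joint experimental design, and Clinton et al. (2024) study IR and truthfulness in collaborative mean estimation. For one agent, BARTER is a regularised form of the sequential design method of Wynn (1972).

**Data exchange.** Bhaskara et al. (2024) and Song et al. (2025) obtain stable exchanges from the theorem of Scarf (1967), and Song et al. prove PPAD-hardness for general concave payoffs and convex costs. Akrami et al. (2024) combine stability with reciprocity, and Akrami and Chaudhury (2026) prove that combination PPAD-hard. These works decide how much of an existing dataset to share, whereas CAL decides which data to create. We know of no earlier polynomial-time algorithm for the core of CAL with heterogeneous supports and targets.

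**Equilibrium computation.** Adjusting welfare weights until budgets balance goes back to Negishi (1960). Elliott and Golub (2019) describe Lindahl outcomes through marginal benefits, and Fain et al. (2016) and Kroer and Peters (2025) compute them when endowments are money. Our payments are in the spirit of proportional response dynamics (Wu and Zhang, 2007).

The closest precedent for our threshold concerns private goods with constant elasticity of substitution (CES) utilities of exponent $\rho$. Codenotti et al. (2005) obtain a convex program for $-1\le\rho<0$ by taking powers of the prices; see also Mas-Colell (1991) on substitution and uniqueness. Chen et al. (2017) prove PPAD-hardness for $\rho<-1$. Theorem 4 builds on their result and on the replication idea of Debreu and Scarf (1963). The CES algorithms do not apply to CAL, where every experiment benefits many agents and experiments interact through non-commuting matrices.

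## 6 DISCUSSION AND CONCLUSION

IR, reciprocal fairness and optimality are compatible in CAL once the sharing coefficients are determined by what the agents contribute. The resulting gains are unique and computable in polynomial time, and a myopic rule approaches them. The reason is that the loss behind IG is convex in the precision and concave in the covariance.

Our results have limits. Theorems 1, 2 and 4 concern fractional designs, and rounding needs sufficiently large budgets. Theorem 3 concerns integral designs, but it assumes covering and gives no rate. We also assume that supports and targets are reported truthfully. A rate for BARTER and its behaviour under misreporting remain open.

## A PROOFS AND DERIVATIONS

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

### A.1 Useful Lemmas - Existing Results

**Lemma 2 (Pukelsheim, 1993, Secs. 3.13 and 6.13).** The map $A\mapsto(T^\top A^{-1}T)^{-1}$ is matrix concave and increasing when $T$ has full column rank. For every real $p\le1$, the mean $\Phi_p$ is concave and increasing on positive definite matrices.

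For the $\Phi_p$-loss, $1/V_i$ is proportional to $\Phi_{-p}((T_i^\top A^{-1}T_i)^{-1})$. Hence $1/V_i$ is concave in $A$ for all $p\ge0$. So $V_i$ is convex and $\mathrm{IG}_i$ is concave. For $p\le1$, $V_i$ is also concave in $A^{-1}$, so it is regular.

**Lemma 3 (Ellipsoid method; Grötschel et al., 1988).**
(a) Consider a convex function on a rational polytope whose values and gradients are at most exponential in the input size and computable to $b$ bits in polynomial time. It can be minimised to additive error $2^{-b}$ in polynomial time.
(b) Suppose an oracle answers each query point either by stopping or with a halfspace that has the point on its boundary and contains a fixed, unknown cube of side $\varrho$ in $[0,1]^n$. Then it can be made to stop with $\mathrm{poly}(n,\log(1/\varrho))$ queries of polynomial bit length, in oracle-polynomial time.

**Lemma 4 (Chen et al., 2017, Theorem 6).** Fix a rational $p>1$. The following problem is PPAD-hard. The input is an integer $1/\varepsilon$ in unary and a strongly connected exchange market with rational endowments and utilities $(\sum_j\alpha_{tj}x_j^{-p})^{-1/p}$, where the $\alpha_{tj}\ge0$ are rational. The output is a price vector at which the total demand for each good is at most $1+\varepsilon$ times its supply.

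### A.2 Useful Lemmas - New Results

Let $V$ be regular and $P=-\nabla V(A)$. Homogeneity gives $\operatorname{tr}(PA)=V(A)$. The gradient of $V$ with respect to $A^{-1}$ is $APA$. The tangent inequalities for convexity and concavity therefore read
$$2V(A)-\operatorname{tr}(PB)\;\le\;V(B)\;\le\;\operatorname{tr}(APA\,B^{-1})\qquad\text{for all }B\succ0.\tag{3}$$
In a state, $V_i=\operatorname{tr}P_i+\sum_xw_xg_{ix}$. Hence $\operatorname{tr}P_i\le V_i\le1$, and
$$r_i^2=\operatorname{tr}P_i+\sum_j\theta_{ij}m_j\bar q_j/a_i^2 .\tag{4}$$

*Proof of Lemma 1.* Put $H=AR^2A$ and $P'=R'^2$. The maximum of $\operatorname{tr}(RAR'O)$ over orthogonal $O$ is the nuclear norm of $RAR'$, which equals $\operatorname{tr}(R'HR')^{1/2}$.

Use the left inequality of Eq. (3) at $A'$ and the right one at $A$. For every $B\succ0$ this gives
$$2V(A')\le\operatorname{tr}(P'B)+\operatorname{tr}(HB^{-1}).$$
We minimise over $B$ as in the variational formula of Alberti (1983). For $c>0$, put
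$$S=(P'+cI)^{1/2},\qquad M=(S(H+cI)S)^{1/2},\qquad B=S^{-1}MS^{-1}.$$
Then $\operatorname{tr}((P'+cI)B)=\operatorname{tr}((H+cI)B^{-1})=\operatorname{tr}M$. So $V(A')\le\operatorname{tr}M$, and letting $c\to0$ finishes the proof. ∎

**Lemma 5.** Let $(a,w)$ be a state for budgets $(m_j)$, and let $(a',w')$ be a state for possibly different budgets. Put $R_i=P_i^{1/2}$ and $R_i'=P_i'^{1/2}$. There are orthogonal matrices $O_i$ with
$$\sum_ia_ia_i'V_i'\;\le\;\sum_ia_ia_i'\langle R_i,R_i'O_i\rangle+\sum_jm_j\sqrt{\bar q_j\bar q_j'} .$$

*Proof.* Lemma 1 gives $O_i$ with
$$V_i'\le\operatorname{tr}(R_iA(w)R_i'O_i)=\langle R_i,R_i'O_i\rangle+\sum_xw_x\langle E_x^{1/2}R_i,\,E_x^{1/2}R_i'O_i\rangle .$$
The last inner product is at most $\sqrt{g_{ix}g_{ix}'}$. Multiply by $a_ia_i'$ and sum over $i$. By Cauchy–Schwarz, $\sum_ia_ia_i'\sqrt{g_{ix}g_{ix}'}\le\sqrt{q_xq_x'}$. Finally use $w(\mathcal S_j)\le m_j$. ∎

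### A.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $v$ be available to $C$. Then
$$\sum_{i\in C}a_i^2\sum_xv_xg_{ix}\le\sum_xv_xq_x\le\sum_{i\in C}\sum_j\theta_{ij}m_j\bar q_j .$$
Convexity gives $V_i(v)\ge V_i(w)-\sum_x(v_x-w_x)g_{ix}$. Therefore
$$\sum_{i\in C}a_i^2V_i(v)\ge\sum_{i\in C}\big(a_i^2V_i(w)-s_i\big)\ge(1-\varepsilon)\sum_{i\in C}a_i^2V_i(w),$$
which proves the first claim. Next, in every state,
$$\langle F,a\rangle=\sum_is_i=\max_{\text{designs }v}\ \sum_x(v_x-w_x)q_x\;\ge\;0 .\tag{5}$$
Since $\nabla J_a(w)=-q$, equality holds exactly when $w$ minimises $J_a$. Balance forces equality, and so every $s_i=0$. For the last claim, the concave function $\sum_i\mathrm{IG}_i/\beta_i$ has gradient $q/2$ at $w$, so the same first-order condition applies. ∎

*Proof of Theorem 1.* Take $O_i$ from Lemma 5 and form the Euclidean vectors
$$y_i=\Big(R_i,\ \big(\sqrt{\theta_{ij}m_j\bar q_j}/a_i\big)_j\Big),\qquad y_i'=\Big(R_i'O_i,\ \big(\sqrt{\theta_{ij}m_j\bar q_j'}/a_i'\big)_j\Big).$$
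By Eq. (4), $\|y_i\|=r_i$ and $\|y_i'\|=r_i'$. As $\sum_i\theta_{ij}=1$, Lemma 5 says that
$$\sum_ia_ia_i'V_i'\le\sum_ia_ia_i'\langle y_i,y_i'\rangle=\tfrac12\sum_ia_ia_i'\big(r_i^2+r_i'^2-\|y_i-y_i'\|^2\big).$$
Exchanging the two states, possibly with other orthogonal matrices, gives $\sum_ia_ia_i'V_i\le\frac12\sum_ia_ia_i'(r_i^2+r_i'^2)$. Add the two inequalities and use $F_i=a_i(r_i^2-V_i)$:
$$\langle F,a'\rangle+\langle F',a\rangle\ge\tfrac12\sum_ia_ia_i'\|y_i-y_i'\|^2 .$$

Clearly $|r_i-r_i'|\le\|y_i-y_i'\|$. If $V_i\ge V_i'$, Eq. (3) gives $V_i\le2V_i-V_i'\le\|A(w')^{1/2}R_i\|^2$. Hence
$$\sqrt{V_i}\le\|A(w')^{1/2}R_i'O_i\|+\sqrt\Lambda\,\|R_i-R_i'O_i\|\le\sqrt{V_i'}+\sqrt\Lambda\,\|y_i-y_i'\| .$$
If $V_i'\ge V_i$, argue in the same way from $V_i'\le\|A(w)^{1/2}R_i'O_i\|^2$. Eq. (2) follows. ∎

### A.4 Proof of Corollary 1

**Lemma 6.** For $\delta\in(0,1)$, let $\mathcal B=[\delta,1]^n$. There is a state $(a^\circ,w^\circ)$ with $a^\circ\in\mathcal B$ such that $\langle F^\circ,a\rangle\le0$ for all $a\in\mathcal B$, and $s_i^\circ\le n\delta^2(a_i^\circ)^2$ for all $i$.

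*Proof.* The map $F$ is continuous. Kakutani's theorem gives a fixed point $(a^\circ,w^\circ)$ of
$$(a,w)\mapsto\arg\max_{b\in\mathcal B}\langle F(a,w),b\rangle\times\arg\min_vJ_a(v).$$
By Eq. (5), $\sum_is_i^\circ=\langle F^\circ,a^\circ\rangle=0$, which gives the first claim.

If $s_i^\circ<0$, then $a_i^\circ=\delta$, so $s_i^\circ\ge-\delta^2$. If $s_i^\circ>0$, then $a_i^\circ=1$, and $s_i^\circ\le n\delta^2$ because the surpluses sum to zero. ∎

This state is $n\delta^2\Lambda$-balanced. Neither Lemma 6 nor the core claim of Proposition 1 uses concavity in the covariance. So for every $\Phi_p$-loss, any limit point of $w^\circ$ as $\delta\to0$ lies in the exact core.

*Proof of Corollary 1.* Two balanced states have $F=F'=0$, so Eq. (2) gives $V_i=V_i'$ for all $i$.

For existence, rescale the states of Lemma 6 so that $\max_ia_i^\circ=1$, and take a limit point $(a,w)$ as $\delta\to0$. It has $s_i\le0$ for all $i$. Let $C=\{i:a_i>0\}$. For $k\notin C$, Eq. (1) gives $\sum_j\theta_{kj}m_j\bar q_j=0$. So $g_{ix}=0$ whenever $i\in C$ and $x$ belongs to a lab in which $k$ has a share. Connectedness forces $C=N$, and the state is balanced. ∎

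### A.5 Proof of Theorem 2

We apply the ellipsoid method to a monotone operator, as in Lüthi (1985). Put
$$\delta=\frac{\varepsilon}{5n\Lambda},\qquad\gamma=\frac{\delta^2\varepsilon^2}{200\Lambda^2},\qquad L=\frac{n\Lambda}{\delta}.$$
Fix $(a^\circ,w^\circ)$ from Lemma 6; the algorithm does not know it. For $a\in\mathcal B$ we have $q_x\le n\operatorname{tr}E_x$. Hence $\sum_i|s_i|\le n\Lambda$ and $\|F\|_1\le L$.

**Unbalanced states give cuts.** Suppose $a\in\mathcal B$ and $(a,w)$ is not $\varepsilon$-balanced. Then some $i$ has
$$r_i>\sqrt{(1+\varepsilon)V_i}\ge\sqrt{V_i}+0.4\,\varepsilon/\sqrt\Lambda .$$
Let $D_i$ be the maximum in Eq. (2) for this state and $(a^\circ,w^\circ)$. By Lemma 6,
$$r_i\le r_i^\circ+D_i\le\sqrt{V_i^\circ}+\sqrt n\,\delta+D_i\le\sqrt{V_i}+0.2\,\varepsilon/\sqrt\Lambda+2D_i .$$
Thus $D_i\ge\varepsilon/(10\sqrt\Lambda)$. Since $\langle F^\circ,a\rangle\le0$, Theorem 1 yields
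$$\langle F,a^\circ\rangle\ge\gamma .\tag{6}$$

**The inner problem.** Posterior covariances are rational functions of $w$ and the kernel matrix. Those of the targets lie between $1/\Lambda$ times the prior covariance and the prior covariance. So $V_i$ and $g_{ix}$ can be computed to any number of bits in polynomial time. By Lemma 3(a), given $a\in\mathcal B$ we can find $w$ that minimises $J_a$ to within $\gamma^2/(16n\Lambda^2)$.

We claim that $\Gamma:=\langle F,a\rangle\le\gamma/2$ for this $w$. Let $v$ attain the maximum in Eq. (5). For $B=A+D$ we have $AB^{-1}A=A-D+DB^{-1}D$. The right inequality of Eq. (3) therefore gives
$$J_a(w+\alpha(v-w))\le J_a(w)-\alpha\Gamma+\alpha^2n\Lambda^2\qquad(0\le\alpha\le1).$$
Taking $\alpha=\Gamma/(2n\Lambda^2)\le1$ lowers $J_a$ by at least $\Gamma^2/(4n\Lambda^2)$. This proves the claim.

**The oracle.** A query outside $\mathcal B$ is cut along a violated coordinate. For $a\in\mathcal B$, compute $w$ as above, and estimate $\max_is_i/(a_i^2V_i)$ to within $\varepsilon/2$. If the estimate is at most $3\varepsilon/2$, stop: the state is $2\varepsilon$-balanced.

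Otherwise the state is not $\varepsilon$-balanced. Compute $\tilde F$ with $\|\tilde F-F\|_1\le\gamma/8$ and return the halfspace $\{b:\langle\tilde F,b-a\rangle\ge0\}$. By Eq. (6), every $b\in\mathcal B$ with $\|b-a^\circ\|_\infty\le\gamma/(8L)$ satisfies
$$\langle\tilde F,b-a\rangle\ge\gamma-\gamma/2-\gamma/8-\gamma/8>0 .$$
These points include a fixed cube of side $\gamma/(8L)$. By Lemma 3(b), the oracle stops in polynomial time. Running the procedure with $\varepsilon/2$ in place of $\varepsilon$ proves the theorem. ∎

### A.6 Proof of Theorem 3

Below, $c$ and $\bar c$ are positive constants that do not depend on $t$ or $m$ and may change from line to line. For a state, put
$$Q=\sum_ia_i^2P_i,\qquad z_i=\sum_j\theta_{ij}\bar q_j .$$
We have $q_x=\operatorname{tr}(QE_x)$, and so $z_i\ge\operatorname{tr}(QM_i)/|\mathcal S|$. Covering then gives
$$c\operatorname{tr}Q\le z_i\le\bar c\operatorname{tr}Q\qquad\text{for all }i.\tag{7}$$

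**Step 1: a limiting reference.** Covering implies connectedness, because $P_i\ne0$ gives $\operatorname{tr}(P_iM_k)>0$ for all $i,k$. So for each common budget $m\ge1$ there is a balanced state $(a',w')$. Scale it so that the numbers $\omega_i'=a_i'^2V_i'$ sum to one.

By Eq. (4), $\omega_i'=a_i'^2\operatorname{tr}P_i'+mz_i'$. Summing gives $1=\operatorname{tr}Q'+m\sum_iz_i'$. With Eq. (7), this yields
$$\operatorname{tr}Q'\le\bar c/m,\qquad c\le mz_i'\le\omega_i' .$$

We also have $c\le mV_i'\le\bar c$. The lower bound follows from $\Lambda\le\bar cm$. For the upper bound, the design $v_x=m\theta_{ij}/|\mathcal S|$ for $x\in\mathcal S_j$ is available to $\{i\}$. It has $A(v)\succeq cmI$, and $V_i'\le V_i(v)$ by Proposition 1.

Take any sequence $m\to\infty$ along which $\sqrt{\omega_i'}\to b_i>0$ and $mV_i'\to V_i^*\in(0,\infty)$ for all $i$.

**Step 2: comparison with the reference.** After $t$ rounds, consider the state $(a,w_t)$ with $a_i^2=\omega_i/V_i$. BARTER next runs experiments with $q_{x_j}=\bar q_j$. Define
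$$h_i=h_i(t)=\frac{V_i^*}{t\,V_i(w_t)},\qquad\text{so that}\quad c/t\le h_i\le\bar c .$$
Our goal is to show $h_i\to1$.

Since $\operatorname{tr}Q\le\sum_i\omega_i=1$, the first sum on the right of Lemma 5 is at most $\sqrt{\operatorname{tr}Q\operatorname{tr}Q'}\le\bar c/\sqrt m$. Moreover,
$$\sum_j\sqrt{\bar q_j\bar q_j'}\le\sum_i\sqrt{z_iz_i'}\le\sum_i\sqrt{z_i\omega_i'/m}.$$
Applying Lemma 5 in both orders gives
$$\sum_i\sqrt{\omega_i\omega_i'\,V_i'/V_i}\le\frac{\bar c}{\sqrt m}+t\sum_i\sqrt{z_i\omega_i'/m},$$
$$\sum_i\sqrt{\omega_i\omega_i'\,V_i/V_i'}\le\frac{\bar c}{\sqrt m}+m\sum_i\sqrt{z_i\omega_i'/m}.$$
Multiply the first by $\sqrt{m/t}$ and the second by $\sqrt{t/m}$. Add them and let $m\to\infty$ with $t$ fixed:
$$2\sum_ib_i\sqrt{tz_i}\;\ge\;\sum_ib_i\sqrt{\omega_i}\,\big(h_i^{1/2}+h_i^{-1/2}\big)-\bar c/\sqrt t .\tag{8}$$
The right side is at least $2\min_ib_i-\bar c/\sqrt t$. By Eq. (7), it follows that $tz_i\ge c$ for all $i$ and all large $t$.

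**Step 3: earnings.** Write $A=A(w_t)$ and $D=\sum_jE_{x_j}$. Let $\ell_t\le\bar c$ be the largest eigenvalue of $A^{-1/2}DA^{-1/2}$, and put $\kappa=(1+\ell_t)^{-1/2}\ge c$.

We have $A(A+D)^{-1}A\preceq A-\kappa^2D$. By Eq. (3), $V_k^+\le V_k-\kappa^2\sum_jg_{kx_j}$ for every agent $k$. Since $1-\sqrt{1-u}\ge u/2$, agent $k$ pays lab $j$ at least $\kappa^2\omega_kg_{kx_j}/(2V_k)$. Lab $j$ thus collects at least $\kappa^2\bar q_j/2$. So the earnings $e_i$ of agent $i$ in this round satisfy
$$e_i\ge\kappa^2z_i/2 .\tag{9}$$

Also $\det(A+D)\ge(1+\ell_t)\det A$, and $\ell_t$ is bounded. Hence $\sum_{s\le t}\ell_s=O(\log t)$. Summing over dyadic blocks gives $\sum_t\ell_t/t<\infty$.

**Step 4: the potential.** Define
$$X_i=\sqrt{\omega_i}\,h_i^{1/4},\qquad Y_i=\sqrt{\omega_i}\,h_i^{-1/4},\qquad\Psi_t=\sum_ib_iX_i\le\bar c .$$
A superscript $+$ denotes the value after the next round. We have
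$$\omega_i^+=\omega_i\sqrt{V_i^+/V_i}+e_i,\qquad h_i^+=h_i\,\frac t{t+1}\,\frac{V_i}{V_i^+}.$$
With $\psi=(1+1/t)^{1/4}$, it follows that $\psi X_i^+\ge h_i^{1/4}\sqrt{\omega_i+e_i}$. In other words, the tokens an agent pays are offset in $X_i$ by what it learns.

For $\nu\in\{1,2\}$, put $u=\nu^2h_i^{-1/2}/(2t)$. Then $u\le\eta_t:=\bar c/\sqrt t$, and we take $t$ large enough that $\eta_t\le1$. Cauchy–Schwarz gives $\sqrt{\omega_i+e_i}\ge\sqrt{(1-u)\omega_i}+\sqrt{ue_i}$. Also $\sqrt{1-u}\ge1-(1+u)u/2$. Using Eq. (9) and $4t(\psi-1)\le1$, we obtain
$$4t\psi\,(X_i^+-X_i)\;\ge\;2\nu\kappa\sqrt{tz_i}-X_i-(1+\eta_t)\nu^2Y_i .\tag{10}$$

By Step 2, we can fix $c_0>0$ with $\kappa\sqrt{tz_i}\ge4c_0$ for all $i$ and all large $t$. Call agent $i$ *poor* if $Y_i\le c_0$. Use $\nu=2$ for poor agents and $\nu=1$ for the others. For a poor agent, the right side of Eq. (10) at $\nu=2$ exceeds its value at $\nu=1$ by at least $8c_0-6c_0=2c_0$.

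Put $\varphi_i=h_i^{1/4}+h_i^{-1/4}-2\ge0$, so that $h_i^{1/2}+h_i^{-1/2}=2+4\varphi_i+\varphi_i^2$. Sum Eq. (10) with weights $b_i$ and apply Eq. (8):
$$4t\psi(\Psi_{t+1}-\Psi_t)\ge\sum_ib_i\sqrt{\omega_i}\Big[\kappa(2+4\varphi_i+\varphi_i^2)-(1+\eta_t)(2+\varphi_i)\Big]+2c_0\sum_{i\text{ poor}}b_i-\frac{\bar c}{\sqrt t}.$$
Since $1-\kappa\le\ell_t\le\bar c$, the bracket is at least
$$\varphi_i-2(1-\kappa+\eta_t)+\kappa\varphi_i^2-4(1-\kappa)\varphi_i\;\ge\;\varphi_i-2(1-\kappa+\eta_t)-\frac{4(1-\kappa)^2}{\kappa}\;\ge\;\varphi_i-\bar c\,(\ell_t+t^{-1/2}).$$
If $i$ is not poor, then $\sqrt{\omega_i}\,\varphi_i\ge c_0h_i^{1/4}\varphi_i=c_0(h_i^{1/4}-1)^2$. If $i$ is poor, then $2c_0\ge c(h_i^{1/4}-1)^2$, because $h_i\le\bar c$. So for all large $t$,
$$\Psi_{t+1}-\Psi_t\;\ge\;\frac ct\sum_i\big(h_i^{1/4}-1\big)^2-\frac{\bar c\,(\ell_t+t^{-1/2})}{t}.$$
The last term is summable and $\Psi_t$ is bounded. Hence
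$$\sum_t\frac1t\big(h_i(t)^{1/4}-1\big)^2<\infty\qquad\text{for every }i.\tag{11}$$

**Step 5: convergence.** The sequence $t\,h_i(t)$ is nondecreasing. Fix $\sigma>1$.

- If $h_i(t_0)\ge\sigma^2$, then $h_i\ge\sigma$ on $[t_0,\sigma t_0]$.
- If $h_i(t_0)\le\sigma^{-2}$, then $h_i\le\sigma^{-1}$ on $[t_0/\sigma,t_0]$.

For large $t_0$, either interval contributes a fixed positive amount to the sum in Eq. (11). So neither case occurs for arbitrarily large $t_0$. Thus $h_i\to1$, that is, $tV_i(w_t)\to V_i^*$.

The run of BARTER does not depend on the sequence chosen in Step 1. So every limit point of the bounded sequence $mV_i^{[m]}$ equals $\lim_ttV_i(w_t)$, and $V_i(w_t)/V_i^{[t]}\to1$. The remaining claims follow from Proposition 1 and $\mathrm{IG}_i=-\frac{|\mathcal T_i|}2\log V_i$. ∎

### A.7 Proof of Theorem 4

Apart from $p$, $n$ and $V_i$, notation is local to this subsection. Take a market from Lemma 4 with traders $t=1,\dots,\ell$ and goods $j=1,\dots,h$. Rescale so that each good has unit supply, and write the utilities as
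$$u_t(x)=\Big(\sum_j(c_{tj}/x_j)^p\Big)^{-1/p}.$$
They are concave and homogeneous of degree one, and hence superadditive.

**Step 1: perturbing the market.** Put $\delta=\varepsilon/5$ and $\mu=\delta/(\ell+1)$. Add a trader $0$ with no endowment and with every $c_{0j}=1$. Multiply all endowments by $1-\delta$, and then give each trader $\mu$ of every good. The new endowments $\nu_t$ satisfy $\nu_t\ge\mu\mathbf 1$ and $\sum_t\nu_t=\mathbf 1$.

Demand is linear in income, and $(1+\delta)^2/(1-\delta)\le1+\varepsilon$. So it suffices to find positive prices at which demand in the new market is at most $(1+\delta)^2$ for every good.

**Step 2: the CAL instance.** Let $\eta\le1/4$ be the reciprocal of a polynomially bounded integer, to be fixed in Step 4. Take a polynomially bounded integer $r$ such that $\eta r$ is an integer and $\eta^2\mu r\ge1$.

Each trader $t$ is represented by $r$ *households*. Each household has one agent for each good $j$. Thus $n=(\ell+1)rh\ge1/\eta$. Put $L=2n/\eta$.

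The GP has an independent standard normal value $\xi_{ij}$ for every agent $i$ and good $j$, and the noise variance is one. The agents are specified as follows.

- An agent for good $j$ can observe $\xi_{ij}$ for any $i$. If it belongs to trader $t$, its budget is $\lceil L\nu_{tj}/r\rceil$.
- The target of an agent $i$ of trader $t$ consists of points with values $\kappa_{tj}\xi_{ij}$, one for each $j$ with $c_{tj}>0$. Here $\kappa_{tj}$ is rational and $c_{tj}\le\kappa_{tj}^2\le(1+\eta)c_{tj}$.

Given a design, let $y_{ij}=(1+\text{total weight on }\xi_{ij})/L$. Then $\sum_iy_{ij}\le(L+2n)/L=1+\eta$.

The posterior covariance of the target of $i$ is $\operatorname{diag}(\kappa_{tj}^2/(Ly_{ij}))$. So $V_i$ equals a fixed multiple of $1/u_t(y_i)$, up to a factor in $[1,1+\eta]$.

Now take a design in the $(1/n)$-core. Since $(1+\eta)/(1+3\eta)<1-\eta\le1-1/n$, no coalition can multiply $u_t(y_i)$ by $1+3\eta$ or more for all its members.

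**Step 3: from stability to prices.** Define the utility of a household as the sum of $u_t(y_i)$ over its members. Let $U_t>0$ be the $(\eta r)$-th smallest household utility of trader $t$. Consider the convex sets
$$K_t=\{y\ge0:u_t(y)\ge(1+3\eta)rU_t\}-(1-\eta)\nu_t .$$

Suppose that the convex hull of $\bigcup_tK_t$ meets the open negative orthant. Then there are weights $\alpha_t\ge0$, not all zero, and bundles $y^t$ such that
$$u_t(y^t)\ge(1+3\eta)rU_t,\qquad\sum_t\alpha_ty^t\le(1-\eta)\sum_t\alpha_t\nu_t .$$
Scale the weights so that $\max_t\alpha_t=\eta r$. Then $\eta\sum_t\alpha_t\nu_t\ge\mathbf 1$, and so
$$\sum_t\lfloor\alpha_t\rfloor y^t\le\sum_t\alpha_t\nu_t-\mathbf 1\le\sum_t\lfloor\alpha_t\rfloor\nu_t .$$

Form the nonempty coalition of the $\lfloor\alpha_t\rfloor$ worst-off households of each trader $t$. Its budgets suffice to give each of these households the bundle $y^t/r$, where one unit of a good means $L$ observations. This bundle has utility at least $(1+3\eta)U_t$. Split it among the members in proportion to their current utilities. Every member then improves by a factor of at least $1+3\eta$, contradicting Step 2.

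Separation therefore gives $\pi\ge0$ with $\sum_j\pi_j=1$ such that, for all $t$,
$$(1+3\eta)\,rU_t\,e_t\ge(1-\eta)\,b_t .$$
Here $b_t=\pi\cdot\nu_t\ge\mu$ is the income of trader $t$, and
$$e_t=\inf\{\pi\cdot x:u_t(x)\ge1\}=\Big(\sum_j(c_{tj}\pi_j)^{p/(p+1)}\Big)^{(p+1)/p}.$$

By superadditivity, the sum of the bundles $y_i$ of all agents of trader $t$ has utility at least $(1-\eta)rU_t$. Let $x_t$ be this sum multiplied by $(1+3\eta)/(1-\eta)^2$. Then
$$e_t\,u_t(x_t)\ge b_t,\qquad\sum_tx_t\le(1+\chi)\mathbf 1,\qquad\text{where }\chi=O(\eta).\tag{12}$$

**Step 4: demand at these prices.** By Eq. (12), $\pi\cdot x_t\ge b_t$ for all $t$. Since $\sum_tb_t=1$, also $\pi\cdot x_t\le b_t+\chi$. Fix $t$ and put
$$z_j=\frac{\pi_jx_{tj}}{b_t},\qquad\tau_j=\Big(\frac{c_{tj}b_t}{e_tx_{tj}}\Big)^p,\qquad\sigma_j=z_j^{\frac p{p+1}}\tau_j^{\frac1{p+1}}=\Big(\frac{c_{tj}\pi_j}{e_t}\Big)^{\frac p{p+1}} .$$
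The $\sigma_j$ are the optimal spending shares of trader $t$, and they sum to one. Moreover $\sum_jz_j\le1+\chi/\mu$ and $\sum_j\tau_j\le1$.

The weighted AM–GM inequality gives the refined Young inequality of Kittaneh and Manasrah (2010):
$$(p+1)\sigma_j\le(p-1)z_j+2\sqrt{z_j\tau_j}=pz_j+\tau_j-(\sqrt{z_j}-\sqrt{\tau_j})^2 .$$
Summing over $j$ shows that $|\sqrt{z_j}-\sqrt{\tau_j}|\le\zeta:=\sqrt{p\chi/\mu}$ for every $j$. In particular, $\sigma_j\le\max(z_j,\tau_j)\le z_j+2\zeta$.

Now consider trader $0$, and assume $\chi\le1$. We have $b_0=\mu$, $e_0\le h$ and $x_{0j}\le2$. So $\tau_j\ge\tau_*:=(\mu/(2h))^p$. If $\zeta\le\sqrt{\tau_*}/4$, two things follow:

- Every price satisfies $\pi_j=\mu z_j/x_{0j}\ge\mu\tau_*/4$.
- The ratio $z_j/\tau_j$ is $1+O(\zeta/\sqrt{\tau_*})$. It also equals $\pi_jx_{0j}^{p+1}$ times a factor that does not depend on $j$.

By the first point and $\sigma_j\le z_j+2\zeta$, the total demand for good $j$ at $\pi$ is at most
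$$\sum_tx_{tj}+\frac{2\zeta}{\pi_j}\le1+\chi+\frac{8\zeta}{\mu\tau_*} .$$
By the second point, the vector $\hat\pi_j=x_{0j}^{-(p+1)}$ is proportional to $\pi$ up to coordinatewise factors $1+O(\zeta/\sqrt{\tau_*})$. It can be computed from the design.

Since $p$ is fixed, $\mu$ and $\tau_*$ are inverse polynomial. We can therefore choose an inverse-polynomial $\eta$ such that demand at $\pi$ is at most $1+\delta$, and a rational approximation of $\hat\pi$ is proportional to $\pi$ within factors $(1+\delta)^{\pm1/4}$.

Changing each price by a factor in $[1/\varphi,\varphi]$ changes incomes by at most $\varphi$ and spending shares by at most $\varphi^2$. It thus changes demands by at most $\varphi^4$. So demand at the computed prices is at most $(1+\delta)^2$, as Step 1 requires. ∎
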